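# Unconditional Lipschitz stability of physics informed neural networks (PINNs) for a class of ill-posed inverse problems for PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for physics informed neural networks (PINNs) in unique continuation problems are of Hölder or logarithmic type, and they require an a priori bound on the trained network. We prove that both restrictions disappear for tanh networks of a given size. On such networks, with arbitrary depth and weights, unique continuation for the heat, Poisson and Stokes equations is Lipschitz stable up to the boundary, without any boundary data. The estimates also recover the initial temperature and the Stokes pressure. The main tool is a Harnack type inequality for sign-changing approximate solutions, with sharp dependence on the number of their oscillations. Counterexamples show that the result depends on both the activation function and the equation.

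## 1. Introduction

In many applications, the solution of a PDE is measured on part of a domain, while its boundary and initial values are unknown. Recovering it elsewhere is the *unique continuation* or *data assimilation* problem. For elliptic and parabolic equations this problem is ill-posed. Continuous dependence on the data requires an a priori bound on the solution. Even then, it is only of Hölder type in the interior and logarithmic up to the boundary [2].

PINNs [18] approach such problems by minimizing the PDE residual and the data misfit over a class of neural networks. Mishra and Molinaro [15] used conditional stability to bound the resulting generalization error, and later accounts follow the same route [4, 5]. For Poisson's equation, the global bound of [15, Lemma 3.3] has the form
$$\|u-u^*\|_{H^1(D)}\le C\big(\|u\|_{H^1(D)}^{1-\tau}+\|u^*\|_{H^1(D)}^{1-\tau}\big)\,|\log \mathcal B|^{-\tau},\qquad 0<\tau<1. \tag{1.1}$$
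Here $u^*$ is the trained network, and $\mathcal B$ collects the training and quadrature errors.

No term of the loss appears to control $\|u^*\|_{H^1(D)}$. Yet the weight regularization is set to zero in all the low-dimensional experiments reported in [15]. This suggests a question: *is the problem still ill-posed when it is restricted to networks of a given size, with no restriction on their weights?*

We show that it is not, for the tanh and sigmoid activations suggested in [15]. For instance, let $D$ be a bounded Lipschitz domain and $D'\subset D$ a nonempty open set. Then every tanh network $v$ with at most $n$ neurons satisfies
$$\|v\|_{H^2(D)}\le \kappa_n\big(\|\Delta v\|_{L^2(D)}+\|v\|_{L^2(D')}\big).$$
Our results are as follows.

- In the interior, the a priori bound can be replaced by a bound $Z$ on the number of oscillations along line segments. Stability is then Lipschitz, with constant $e^{CZ}$ for continuation in space and $e^{CZ^2}$ for continuation backward in time. Both rates are sharp (Theorem 3.1).
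- For tanh networks, Lipschitz stability extends to the boundary and to the initial time (Theorems 3.2, 4.1 and 6.1). In particular, (1.1) improves to $\|u-u^*\|_{H^1(D)}\le C\mathcal B$, with $C$ independent of the weights.
- The global estimate is false for arctan networks, and two sine neurons destroy even the interior estimate. The constant must grow at least doubly exponentially with the depth (Proposition 4.3). The analogous statement for the wave equation is false (Proposition 5.1).

Section 2 contains the abstract framework. We treat the heat equation first, in Section 3, because the elliptic results follow from it. Sections 4, 5 and 6 concern the Poisson, wave and Stokes equations.

## 2. An abstract framework

### 2.1 The underlying inverse problem

As in [15], we seek $u$ such that
$$\mathcal Du=f\ \text{ in }\mathbb D,\qquad \mathcal Lu=g\ \text{ in }\mathbb D'\subset\mathbb D\subset\mathbb R^{\bar d}. \tag{2.1}$$
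The differential operator $\mathcal D$ and the observation operator $\mathcal L$ are linear. Errors are measured in a seminorm $\|\cdot\|_X$, and we write
$$\|w\|_*=\|\mathcal Dw\|_{L^2(\mathbb D)}+\|\mathcal Lw\|_{L^2(\mathbb D')}.$$
We assume that $\|u\|_X$ and $\|u\|_*$ are finite.

### 2.2 Literature on stability under structural assumptions

Lipschitz stability is known when the boundary trace lies in a finite-dimensional linear space [3]. Under injectivity assumptions, it also holds on compact subsets of finite-dimensional manifolds [1]. Regularization by the size of a network is studied in [23], where parameter bounds supply compactness. These arguments do not cover networks with free weights, which form a set that is neither linear, bounded nor closed [17].

The closest precedents for our interior estimate are the lower bounds for nodal volume of Logunov [12], Logunov, Lakshmi Priya and Sartori [13], and Wang [21]. Wang bounds the doubling index of a harmonic function linearly by its nodal volume. With Crofton's formula, this essentially gives the case of Theorem 3.1 in which $v$ is exactly harmonic. Networks are only approximate solutions, and we also need the parabolic case.

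Like [21], we exploit the positivity of the measure of complex zeros along a line. We use it to derive a differential inequality of Li–Yau type [11], which we combine with an iteration in the style of Moser [16].

### 2.3 Neural networks

**Definition 2.1.** A function on $\mathbb R^{\bar d}$ belongs to $\mathcal N_n$ if it is an affine combination of the coordinates and of $n$ *gates* $\varphi_1,\dots,\varphi_n$. Each gate is either $\tanh a_j$ or $a_jb_j$, where $a_j,b_j$ are affine combinations of the coordinates and of $\varphi_1,\dots,\varphi_{j-1}$. All coefficients are arbitrary real numbers.

Thus $\mathcal N_n$ contains every tanh or sigmoid network with $n$ hidden neurons, with or without skip connections. It is invariant under affine changes of the input and of the output. Moreover, $\mathcal N_n+\mathcal N_m\subset\mathcal N_{n+m}$, and $\partial_i\mathcal N_n\subset\mathcal N_{3n}$ by the chain rule. Vector-valued networks are understood componentwise.

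**Definition 2.2.** The *oscillation number* $Z(v)$ of a $C^1$ function $v(x,t)$ is the least integer $Z\ge1$ with the following property. At each fixed time, and on each line segment in the spatial domain, $v$ takes almost every real value at most $Z$ times.

Below, *definable* means definable with parameters in the real exponential field, which is o-minimal [22]. We use the basic theory from [6]. By uniform finiteness, $Z$ is bounded on every definable family of $C^1$ functions. For networks there is the explicit bound
$$Z(v)\le 2^{2n^2},\qquad v\in\mathcal N_n. \tag{2.2}$$
Indeed, along a line with parameter $s$, the derivative $\varphi_j'$ is a polynomial of degree at most $2n$ in $s,\varphi_1,\dots,\varphi_j$. Khovanskii's theorem [10], applied to networks as in [9], then bounds the number of simple zeros of $v-c$ by $2^{n(n-1)/2}(2n+1)^n$. Sard's theorem gives (2.2).

The next lemma contains the property of tanh that we need at the boundary. Its proof uses two further results.

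**(F1)** Let $(S_\theta)$ be a definable family of sets, $(\theta_k)$ a sequence of parameters, and $\mathcal U$ an ultrafilter on $\mathbb N$. Then $\{y: y\in S_{\theta_k}\text{ for }\mathcal U\text{-almost all }k\}$ is definable. This is the Marker–Steinhorn theorem [14].

**(F2)** The surreal numbers of countable length form an elementary extension $\mathbb S$ of the real exponential field [7, 8]. Each $g\in\mathbb S$ is a generalized series of monomials, with real coefficients and countable, reverse well-ordered support. It splits as $g=g_\infty+g_0+\epsilon$ into purely infinite, real and infinitesimal parts. Moreover, $e^g=e^{g_\infty}e^{g_0}\sum_j\epsilon^j/j!$, and $e^{g_\infty}$ is a monomial.

**Lemma 2.3.** *Let $v_k\in\mathcal N_n$ converge almost everywhere on a ball $V$ to a continuous function $h$. Then, on some smaller ball, $h$ agrees with a definable function that is real analytic on all of $\mathbb R^{\bar d}$.*

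*Proof.* After passing to a subsequence, the types of the gates are fixed, and $v_k=v(\cdot,\theta_k)$. Apply (F1) to the sets $\{(y,s):v(y,\theta)<s\}$. It follows that the pointwise limit of $v_k$ along a nonprincipal ultrafilter is definable. This limit equals $h$ almost everywhere, and it is continuous on some ball by cell decomposition. Shrinking $V$, we may therefore assume that $h$ is definable.

By convergence in measure, for each $\xi>1$ there is a $\theta$ such that $\{y\in V:|v(y,\theta)-h(y)|\ge1/\xi\}$ contains no ball of radius $1/\xi$. Definable choice gives a definable curve $\theta(\xi)$ of such parameters. The sets
$$A_p=\{y\in V: |v(y,\theta(\xi))-h(y)|\ge 1/p\ \text{ for all }\xi> p\},\qquad p\ge1,$$
are closed in $V$ and have empty interior. A definable function of $\xi$ has a limit in $[-\infty,\infty]$ as $\xi\to\infty$. Hence $v(y,\theta(\xi))\to h(y)$ for all $y\notin\bigcup_{p\in\mathbb N}A_p$.

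Evaluate the curve at a positive infinite element of $\mathbb S$, and call the result $\boldsymbol\theta$. For real $y\in V\setminus\bigcup A_p$, the difference $v(y,\boldsymbol\theta)-h(y)$ is infinitesimal, because the extension is elementary. So $h(y)$ is the constant coefficient of the series $v(y,\boldsymbol\theta)$.

Let $\mathcal A$ be the smallest ring of functions on $\mathbb R^{\bar d}$ that is closed under $\exp$ and $\tanh$ and contains the rationals, the coordinates, and all coefficients of $\boldsymbol\theta$. This ring is countable, and its elements are definable and real analytic on $\mathbb R^{\bar d}$.

Fix a real $y$. The elements of $\mathbb S$ whose coefficients all lie in $\mathcal A(y)=\{a(y):a\in\mathcal A\}$ form a ring. We claim that this ring is closed under tanh. If $g_\infty=0$, then
$$\tanh g=\sum_j\tanh^{(j)}(g_0)\,\epsilon^j/j!,$$
and each $\tanh^{(j)}$ is an integer polynomial in tanh. If $g_\infty>0$, then $e^{-2g}$ is infinitesimal and lies in the ring by (F2), and
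$$\tanh g=1+2\sum_{j\ge1}(-e^{-2g})^j.$$
In both sums, each monomial receives only finitely many contributions, by Neumann's lemma. The case $g_\infty<0$ follows by oddness.

Consequently $h(y)\in\mathcal A(y)$ outside $\bigcup A_p$. So $V$ is covered by the sets $A_p$ and the countably many closed sets $\{h=a\}$, $a\in\mathcal A$. By Baire's theorem, one of the latter has an interior point. ∎

### 2.4 An abstract estimate on the generalization error

Let $u^*\in\mathcal N_n$ be a trained network, and let the measurements be $g+\zeta$, with noise $\zeta$. Following [15], we define the training errors by quadrature:
$$\mathcal E_{p,T}^2=\sum_{i=1}^{N_{int}}w_i|\mathcal Du^*-f|^2(y_i),\qquad \mathcal E_{d,T}^2=\sum_{j=1}^{N_d}w_j^d|\mathcal Lu^*-g-\zeta|^2(z_j).$$
Suppose that the errors of these two quadratures are at most $C_qN_{int}^{-\alpha}$ and $C_{qd}N_d^{-\alpha_d}$. Then
$$\|u-u^*\|_*\le\mathcal B:=\mathcal E_{p,T}+\mathcal E_{d,T}+C_q^{1/2}N_{int}^{-\alpha/2}+C_{qd}^{1/2}N_d^{-\alpha_d/2}+\|\zeta\|_{L^2(\mathbb D')}.$$
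We replace conditional stability by the following two hypotheses.

**(H1)** *Uniqueness.* If $(w_k)$ is Cauchy for $\|\cdot\|_X$ and $\|w_k\|_*\to0$, then $\|w_k\|_X\to0$.

**(H2)** *Stability on networks.* For every $n$ there is a $\kappa_n$ such that $\|v\|_X\le\kappa_n\|v\|_*$ for all $v\in\mathcal N_n$.

**Theorem 2.4.** *Assume (H1) and (H2), and let $u$ solve (2.1). Every $u^*\in\mathcal N_n$ satisfies*
$$\|u-u^*\|_X\le\kappa_{2n}\mathcal B+\inf_{w\in\mathcal N_n}\big(\|u-w\|_X+\kappa_{2n}\|u-w\|_*\big). \tag{2.3}$$
*Moreover, there is a constant $C(u,n)$, independent of $u^*$, such that*
$$\|u-u^*\|_X\le C(u,n)\,\mathcal B. \tag{2.4}$$
*If $u\in\mathcal N_m$, one can take $C(u,n)=\kappa_{n+m}$.*

*Proof.* Applying (H2) to $w-u^*\in\mathcal N_{2n}$ gives (2.3). Applying it to $u-u^*$ gives the last assertion.

For (2.4), let $\beta=\inf_{w\in\mathcal N_n}\|u-w\|_*$, so that $\beta\le\mathcal B$. If $\beta>0$, multiply the infimum in (2.3) by $\mathcal B/\beta\ge1$. If $\beta=0$, choose $w_k\in\mathcal N_n$ with $\|u-w_k\|_*\to0$. This sequence is Cauchy for $\|\cdot\|_X$ by (H2), so $\|u-w_k\|_X\to0$ by (H1). The infimum in (2.3) then vanishes. ∎

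Every polynomial lies in some $\mathcal N_m$, so the last assertion covers the Poisson and Stokes test problems of [15]. Hypothesis (H1) is classical in our examples. The work lies in proving (H2).

## 3. Heat equation

### 3.1 The underlying inverse problem

Let $D\subset\mathbb R^d$ be bounded, open and connected, and let $D_T=D\times(0,T)$. The solution of $u_t-\Delta u=f$ is observed on $D'\times(T_0,T)$, where $D'\subset D$ is nonempty and open and $0\le T_0<T$. Neither initial nor boundary values are given. Set
$$\varepsilon(v)=\|v_t-\Delta v\|_{L^2(0,T;H^{-1}(D))}+\|v\|_{L^2(D'\times(T_0,T))}.$$

**Theorem 3.1.** *Let $E\Subset D$ be open and $0<t_1<t_2<T$. There is a constant $C$, depending only on these sets and times, such that every $v\in C^1(\overline{D_T})$ with $Z=Z(v)<\infty$ satisfies*
$$\|v\|_{L^2(t_1,t_2;H^1(E))}\le e^{CZ^2}\varepsilon(v).$$
*If $t_1>T_0$, then $e^{CZ^2}$ can be replaced by $e^{CZ}$.*

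**Theorem 3.2.** *Let $D$ be Lipschitz and $0<T'<T$. For every $n$ there is a $\kappa_n$ such that*
$$\|v\|_{C([0,T'];L^2(D))}+\|v\|_{L^2(0,T';H^1(D))}\le\kappa_n\,\varepsilon(v)\qquad\text{for all }v\in\mathcal N_n.$$

**Remark 3.3.** The functions $e^{kx_1}\cos kx_2$ and $e^{-k^2t}\sin kx_1$ are caloric, that is, they solve the homogeneous heat equation. Both have $Z\le Ck$. The first shows that $e^{CZ}$ is sharp when $d\ge2$ and $\sup_Ex_1>\sup_{D'}x_1$. The second shows that $e^{CZ^2}$ is sharp when $t_1<T_0$.

The restriction $T'<T$ is necessary when $D'\Subset D$. This follows from the example $e^{kx_1+k^2t}$, which is a limit of single neurons by (4.3) below. Finally, for general functions the initial value cannot be recovered with Lipschitz stability even if Dirichlet data are given, as decaying eigenmodes show.

### 3.2 Proof of the interior estimate

Fix an even function $0\le\phi\in C_c^\infty(-1,1)$ with $\int\phi=1$ and $\phi>0$ on $[-\frac12,\frac12]$. The key step is one-dimensional.

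**Lemma 3.4.** *Let $f$ be holomorphic near $\{|z|\le8\}$ and real on the real axis, with $|f+i|\le e^N$ and $N\ge1$. On $[-1,1]$ put $F=\frac12\log(1+f^2)$ and $\psi=\arctan f$. Then*
$$\int\phi\,(F'^2-\psi'^2)\ \ge\ \frac12\Big(\int\phi F'\Big)^2-CN\int_{-1}^1|\psi'|.$$

*Proof.* We have $|f(0)+i|\ge1$. By Jensen's formula, $f+i$ has at most $CN$ zeros $z_k=a_k+ib_k$ in $|z|\le4$, and none of them is real. By Landau's lemma [20, §3.9],
$$\frac{f'}{f+i}=\sum_k\frac1{z-z_k}+R(z),\qquad |R|\le CN\ \text{ on }|z|\le2.$$
On the real axis the left side equals $F'-i\psi'$.

Fix a smooth compactly supported $\chi\ge\mathbf 1_{[-1,1]}$, and put
$$\mu(x)=\sum_k\frac{|b_k|}{(x-a_k)^2+b_k^2}+CN\chi(x),\qquad \sigma=|\psi'|\mathbf 1_{[-1,1]},\qquad\nu=\mu-\sigma.$$
Taking imaginary parts shows that $\nu\ge0$. Also $\|\sigma\|_1+\|\nu\|_1=\|\mu\|_1\le CN$.

The Hilbert transform $H$ maps $|b|/(x^2+b^2)$ to $x/(x^2+b^2)$. Taking real parts therefore gives $F'=H\mu+e$ on $[-1,1]$, with $\|e\|_{C^1}\le CN$. Hence, on this interval,
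$$F'^2-\psi'^2=(F'-H\sigma)^2+2H\nu\,H\sigma+\big((H\sigma)^2-\sigma^2\big)+2eH\sigma. \tag{3.1}$$

For $a,b\in L^1\cap L^\infty$, Cotlar's identity $Ha\,Hb-ab=H(aHb+bHa)$ yields
$$\Big|\int\phi\,(Ha\,Hb-ab)\Big|=\frac1\pi\Big|\iint\frac{H\phi(x)-H\phi(y)}{x-y}\,a(x)b(y)\,dx\,dy\Big|\le C\|a\|_1\|b\|_1.$$
Integrate (3.1) against $\phi$. Since $\nu\sigma\ge0$, the second and third terms contribute at least $-CN\|\sigma\|_1$. So does the fourth, because $\|H(\phi e)\|_\infty\le CN$. For the first term, Jensen's inequality gives
$$\int\phi(F'-H\sigma)^2\ge\Big(\int\phi F'+\int\sigma H\phi\Big)^2\ge\frac12\Big(\int\phi F'\Big)^2-C\|\sigma\|_1^2.$$
Finally, $\|\sigma\|_1^2\le CN\|\sigma\|_1$. ∎

We also need two standard facts.

**Lemma 3.5.** *(a) Let $h$ be caloric near $\overline B(x,R)\times[t-s,t]$, with $|h|\le A$ on this set. Then $h(\cdot,t)$ extends holomorphically to $\{z\in\mathbb C^d:|z-x|<R/8\}$, where $|h|\le CAe^{R^2/s}$.*

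*(b) Let $U$ be continuous and plurisubharmonic on the unit polydisc, with $0\le U\le N$. Then, for every $\eta>0$,*
$$U(0)\le C_\eta\int_{[-1/2,1/2]^d}U\,dx+\eta N.$$

*Proof.* (a) We may assume $s\le R^2$. Choose a cutoff $\chi$ supported in $B(x,R)$ and equal to one on $B(x,R/2)$. Represent $\chi h$ by Duhamel's formula from time $t-s$, and move all derivatives off $h$. At a complex point $z$, the initial term is at most $CAe^{R^2/s}$. The other terms are at most $CA$, because $\operatorname{Re}\sum_j(z_j-y_j)^2\ge R^2/8$ for $y\in\operatorname{supp}\nabla\chi$.

(b) For $d=1$, the maximum principle on the two half-discs of radius $\frac12$ gives
$$U(x+iy)\le\frac1\pi\int_{-1/2}^{1/2}\frac{|y|\,U(s)\,ds}{(x-s)^2+y^2}+CN|x+iy|.$$
Average over a disc about $0$ whose radius is a small multiple of $\eta$, and use that the Poisson kernel has integral one in $x$. For $d>1$, apply this in the first variable, and then use induction with a smaller $\eta$. ∎

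**Proposition 3.6.** *Let $K\subset D$ be compact and let $B\Subset D$ be a ball with centre $x_0$. There are $c,C>0$, depending only on $D,K,B$, with the following property. Suppose that $v=h+r$ on $D\times(-3\tau,3\tau)$, where $v$ is $C^1$, $h$ is caloric and $r\in L^2(-3\tau,3\tau;H^1_0(D))$. If $0<\tau\le c/Z(v)$, then*
$$\max_{K\times[-\tau,\tau]}|h|\le e^{C/\tau}\Big(\sup_{B\times[0,2\tau]}|h|+\tau^{-1/2}\|\nabla r\|_{L^2}\Big). \tag{3.2}$$

*Proof.* By homogeneity, assume that the bracket is at most one. Put
$$Z=Z(v),\qquad F=\tfrac12\log(1+h^2),\qquad\psi=\arctan h,\qquad b(t)=Z\big(1+\|\nabla r(t)\|_{L^2(D)}\big).$$
By Cauchy–Schwarz, every time interval $I\subset(-3\tau,3\tau)$ satisfies
$$\int_Ib\,dt\le CZ\sqrt{|I|\tau}. \tag{3.3}$$

*Step 1: the variation of $\psi$.* Extend $r$ by zero. Fix a time and a line parallel to the $x_j$-axis, and let $\rho$ be the integral of $|\partial_jr|$ over that line. For almost every such choice, $|r|\le\rho$ on the line. On any segment of the line in $D$, the area formula gives
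$$\int|\partial_j\psi|\le\int\frac{|\partial_jv|}{1+(|v|-\rho)_+^2}+\rho\le Z(\pi+2\rho)+\rho.$$
Hence, for almost every $t$ and every axis-parallel cube $Q\subset D$,
$$\int_Q|\partial_j\psi|\,dx\le Cb(t). \tag{3.4}$$

*Step 2: a differential inequality.* Enlarge $K$ to a connected finite union of closed balls in $D$ that contains $B$. Fix $0<d_0<\min\{1,\operatorname{dist}(K,\partial D)\}$. For $0\le s\le1$, let $K_s$ be the closed $sd_0$-neighbourhood of $K$. Any two points of $K_s$ are joined in $K_s$ by a path of length at most $C$. Set
$$\Omega_s=K_s\times[-(1+s)\tau,(1+s)\tau],\qquad M(s)=\max_{\Omega_s}F.$$

Fix $0\le s<s+\delta\le1$. With a small constant $\ell_0=\ell_0(D,K,B)$, put
$$N=M(s+\delta)+\frac1{\tau\delta},\qquad\ell=\frac{\ell_0\delta}4.$$
Call $(x,t,\lambda)$ *admissible* if $(x,t)\in\Omega_{s+\delta/2}$ and either $\lambda=\ell$, or $x=x_0$ and $\lambda=\ell_0$. For such triples, Lemma 3.5(a) extends $h(\cdot,t)$ to a neighbourhood of the polydisc $\max_j|z_j-x_j|\le8\lambda$, with $\log(1+|h|)\le CN$.

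Let $F_\lambda$ be the spatial convolution of $F$ with $\lambda^{-d}\prod_j\phi(x_j/\lambda)$. Since $h$ is caloric, direct differentiation gives
$$F_t=\Delta F+\sum_j\big((\partial_jF)^2-(\partial_j\psi)^2\big).$$
Convolve this identity. The first term is bounded by $CN\lambda^{-2}$. To the $j$-th summand apply Lemma 3.4, rescaled by $\lambda$, on the lines parallel to the $x_j$-axis. Integrate in the remaining variables, using Jensen's inequality and (3.4). For almost every $t$ and all admissible triples, we obtain
$$\partial_tF_\lambda\ge\tfrac12|\nabla F_\lambda|^2-CN\lambda^{-d-1}b(t). \tag{3.5}$$

*Step 3: integration along a path.* Let $(x,t)\in\Omega_s$ and $t'=t+\frac12\tau\delta^{2d+2}$. We have $F_{\ell_0}(x_0,\cdot)\le1$ on $[0,2\tau]$. If $t'<0$, integrate (3.5) from $t'$ to $0$ with $\lambda=\ell_0$, and use (3.3). In either case,
$$F_{\ell_0}(x_0,t')\le1+CNZ\tau.$$

Since $F\ge0$ and $\ell\le\ell_0/4$, the mean of $F_\ell(\cdot,t')$ over $x_0+[-\ell_0/4,\ell_0/4]^d$ is at most $CF_{\ell_0}(x_0,t')$. Choose a point $x'$ of this cube at which $F_\ell(\cdot,t')$ does not exceed its mean.

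Join $x$ to $x'$ in $K_s$ by a path $\Gamma$ of length at most $C$, traversed at constant speed during $[t,t']$. By (3.5), the derivative of $F_\ell$ along this space-time path is at least $-\frac12|\dot\Gamma|^2-CN\ell^{-d-1}b$. By (3.3), $\ell^{-d-1}\int_t^{t'}b\le CZ\tau$. Therefore
$$F_\ell(x,t)\le C\tau^{-1}\delta^{-2d-2}+CNZ\tau.$$

*Step 4: absorption.* Apply Lemma 3.5(b) to $U(z)=\frac12\log(1+|h(x+\ell z,t)|^2)$. This gives $F(x,t)\le C_\eta F_\ell(x,t)+C\eta N$, and hence
$$M(s)\le C_\eta\tau^{-1}\delta^{-2d-2}+(C_\eta Z\tau+C\eta)N.$$
Choose first $\eta$ and then $c$ small. Since $Z\tau\le c$, we arrive at
$$M(s)\le2^{-2d-3}M(s+\delta)+C\tau^{-1}\delta^{-2d-2}.$$
Iterate with $s=1-2^{-k}$ and $\delta=2^{-k-1}$, $k\ge0$. As $M(1)$ is finite, the resulting geometric series gives $M(0)\le C/\tau$. ∎

*Proof of Theorem 3.1.* Let $r$ solve $r_t-\Delta r=v_t-\Delta v$ with zero initial and boundary values. Then $\|r\|_{L^2(0,T;H^1_0)}\le C\varepsilon(v)$, and $h=v-r$ is caloric.

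Choose a ball $B\Subset D'$ and an interval $[s_1,s_2]\subset(T_0,T)$ with $s_2>\max\{s_1,t_2\}$. If $t_1>T_0$, take $s_1<t_1$. Interior estimates give $|h|\le C\varepsilon(v)$ on $B\times[s_1,s_2]$.

Apply time translates of (3.2), with $\tau=c/Z$ for a small $c$ and with $K$ a compact neighbourhood of $\overline{B\cup E}$. If $t_1>T_0$, one application at each time gives $|h|\le e^{CZ}\varepsilon(v)$ on a fixed neighbourhood of $\overline E\times[t_1,t_2]$.

Otherwise, note that each application extends the bound on $B$ backward in time by $\tau$, at the cost of a factor $e^{CZ}$. At most $CZ$ steps are needed, which gives $e^{CZ^2}\varepsilon(v)$. In both cases, the interior gradient estimate for $h$ completes the proof. ∎

### 3.3 Proof of the global estimate

We show that the gradient of an almost caloric network cannot concentrate near the parabolic boundary.

We use the following Poincaré inequality. If $v_t-\Delta v=\operatorname{div}\mathbf q$ on a cylinder $Q$ over a bounded Lipschitz domain, then
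$$\inf_{c\in\mathbb R}\|v-c\|_{L^2(Q)}\le C_Q\big(\|\nabla v\|_{L^2(Q)}+\|\mathbf q\|_{L^2(Q)}\big). \tag{3.6}$$
It follows from the spatial Poincaré inequality after testing the equation with a fixed bump function.

Since $D$ is Lipschitz, there are $\gamma\in(0,\frac14]$ and $s_0>0$ such that every $x\in D$ has a unit vector $e(x)$ with
$$B\big(x+se(x),\,2\gamma(\operatorname{dist}(x,\partial D)+s)\big)\subset D,\qquad0\le s\le s_0. \tag{3.7}$$
For $j\ge1$, define the reference sets
$$Q_0=B(0,\tfrac\gamma2)\times(-\tfrac{\gamma^2}4,\tfrac{\gamma^2}4),\qquad Q_j=B(2^je_1,\gamma2^j)\times(4^j,2\cdot4^j),$$
$$\omega_j=\bigcup_{0\le s\le2^j}B(se_1,\gamma(1+s)),\qquad G_j=\omega_j\times(-\tfrac12,2\cdot4^j).$$
Fix $j_0$ with $\gamma2^{j_0}\ge4$.

**Lemma 3.7.** *For every $n$ and $\eta>0$ there is a $J\ge j_0$ with the following property. If $v\in\mathcal N_n$ and $v_t-\Delta v=\operatorname{div}\mathbf q$ in $G_J$, then*
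$$\int_{Q_0}|\nabla v|^2\le\eta\sum_{j=j_0}^J\frac{2^{j/2}}{|Q_j|}\int_{Q_j}|\nabla v|^2+J\int_{G_J}|\mathbf q|^2.$$

*Proof.* Suppose that there is a counterexample $(v_J,\mathbf q_J)$ for every $J$. Normalize it so that $\int_{Q_0}v_J=0$ and $\int_{Q_0}|\nabla v_J|^2=1$. For each fixed $j\ge j_0$ and all $J\ge j$, we then have
$$\frac1{|Q_j|}\int_{Q_j}|\nabla v_J|^2\le\eta^{-1}2^{-j/2},\qquad\int_{G_j}|\mathbf q_J|^2\le\frac1J.$$

*Extraction of a limit.* By (3.6), there are constants $c_J$ such that $v_J-c_J$ is bounded in $L^2(Q_j)$. Apply Theorem 3.1 on $G_j$, with observation set $Q_j$, and use (2.2). It follows that $v_J-c_J$ is bounded in $L^2_{loc}(G_j)$. The normalization on $Q_0$ then shows that $c_J$ is bounded.

On each $G_j$, split $v_J$ as in the proof of Theorem 3.1. The remainders tend to zero in $L^2H^1$, and the caloric parts are locally bounded. A diagonal subsequence therefore converges to a caloric function $h$ on $G=\bigcup G_j$. The convergence holds almost everywhere, and in $L^2_{loc}$ together with the gradients. Thus
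$$\int_{Q_0}|\nabla h|^2=1,\qquad\frac1{|Q_j|}\int_{Q_j}|\nabla h|^2\to0\quad(j\to\infty). \tag{3.8}$$

*Extension of the limit.* Let $S>1$. By Lemma 2.3, $h$ agrees on some cylinder $B\times(S_1,S_2)\Subset G$, with $S_1>S$, with a definable function $a$ that is analytic on $\mathbb R^{d+1}$. By analyticity, $a$ is caloric everywhere.

The functions $v_J-a$ lie in a definable family, so their oscillation numbers are bounded. Apply Theorem 3.1 to them on $\omega_j\times(-\frac12,S_2)$, for large $j$, with observation set $B\times(S_1,S_2)$. Letting $J\to\infty$ gives $h=a$ on $G\cap\{t<S_2\}$. In particular $a$ does not depend on $S$, and so $h=a$ on all of $G$.

*Contradiction.* The functions $w_j(x,t)=(\partial_{x_i}a)(2^jx,4^jt)$ are caloric and lie in a definable family. By (3.8), they tend to zero in $L^2(B(e_1,\gamma)\times(1,2))$. Theorem 3.1 on $B(0,2)\times(-2,2)$ and interior estimates show that $w_j\to0$ uniformly near the origin. Hence $\nabla a\equiv0$, which contradicts (3.8). ∎

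*Proof of Theorem 3.2.* Write $v_t-\Delta v=\operatorname{div}\mathbf q$, with $\|\mathbf q\|_{L^2(D_T)}\le C\varepsilon(v)$. We use the parabolic metric $\max\{|x-x'|,|t-t'|^{1/2}\}$ and the function
$$\varrho(x,t)=\min\{\operatorname{dist}(x,\partial D),\sqrt t\},$$
which is 1-Lipschitz for this metric.

Let $\eta>0$, to be chosen below, and take $J$ from Lemma 3.7. Put $A=4\gamma^{-2}$ and $T''=(T+T')/2$. Choose $\delta_0>0$ such that $2^J\delta_0\le s_0$ and $T'+(A+2\cdot4^J)\delta_0^2\le T''$. Define the subsets of $D_T$
$$W=\{\varrho<\delta_0,\ t<T'+A\varrho^2\},\qquad\mathcal K=\{\varrho\ge\delta_0,\ t\le T''\}.$$
Then $\mathcal K$ is compact and $D\times(0,T')\subset W\cup\mathcal K$.

*A covering of $W$.* For each dyadic $\delta$, choose a maximal $\gamma\delta/2$-separated set of centres $y=(x,t)$ in $W\cap\{\delta\le\varrho<2\delta\}$. Let $Q_j(y)$ and $G_J(y)$ be the images of the reference sets under
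$$(\xi,s)\mapsto(x+\delta O\xi,\ t+\delta^2s),$$
where $O$ is orthogonal and $Oe_1=e(x)$. The sets $Q_0(y)$ cover $W$. By (3.7), we have $G_J(y)\subset D\times(0,T'')$, and
$$\gamma\delta\le\varrho\le2^{J+2}\delta\ \text{ on }G_J(y),\qquad\gamma2^j\delta\le\varrho\le2^{j+2}\delta\ \text{ on }Q_j(y). \tag{3.9}$$

Let $z\in Q_j(y)$ with $j_0\le j\le J$. Then $\varrho(y)\le\varrho(z)/2$, so the time coordinate of $z$ is less than
$$T'+(A/4+2\gamma^{-2})\varrho(z)^2\le T'+A\varrho(z)^2.$$
Hence $Q_j(y)\subset W\cup\mathcal K$.

*Counting overlaps.* Fix $z$ and $j$. By (3.9), the centres $y$ with $z\in Q_j(y)$ belong to a bounded number of scales $\delta$. At each scale, the balls of radius $\gamma\delta/4$ about these centres are disjoint. They lie in the part of $\{\varrho<3\delta\}$ within distance $2^{j+2}\delta$ of $z$. Since $D$ is Lipschitz, this part has measure at most $C\delta(2^j\delta)^{d+1}$.

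So $z$ belongs to at most $C2^{j(d+1)}$ of the sets $Q_j(y)$, with $C$ depending only on $D$. In the same way, it belongs to at most $C_J$ of the sets $G_J(y)$.

*Summation.* The class $\mathcal N_n$ is affinely invariant, so Lemma 3.7 applies at every centre. Since $|Q_j|=c\,2^{j(d+2)}$, summing over the centres gives
$$\int_W|\nabla v|^2\le C\eta\sum_{j\ge j_0}2^{-j/2}\int_{W\cup\mathcal K}|\nabla v|^2+C_J\int_{D_T}|\mathbf q|^2.$$
All these integrals are finite, and $C$ is independent of $\eta$. For small $\eta$, the integral over $W$ on the right can be absorbed. The integral over $\mathcal K$ is controlled by Theorem 3.1 and (2.2). Thus
$$\|\nabla v\|_{L^2(D\times(0,T'))}\le C_n\varepsilon(v).$$

By (3.6), the same bound holds for $v-c$ with some constant $c$. Theorem 3.1 then gives $|c|\le C_n\varepsilon(v)$. The equation now bounds $v_t$ in $L^2(0,T';H^{-1}(D))$.

Finally, a Lipschitz domain has an extension operator that is bounded on $H^1$ and on $H^{-1}$ simultaneously [19]. The usual embedding of $L^2H^1\cap H^1H^{-1}$ into $C_tL^2$ on $\mathbb R^d$ therefore gives the bound in $C([0,T'];L^2(D))$. ∎

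### 3.4 Estimates on the generalization error

**Corollary 3.8.** *Let $D$ be Lipschitz, $T_0=0$ and $0<T'<T$. Let $u\in L^2(0,T;H^1(D))$ solve the heat equation with source $f\in L^2(D_T)$. Every PINN $u^*\in\mathcal N_n$ satisfies*
$$\|u-u^*\|_{C([0,T'];L^2(D))}+\|u-u^*\|_{L^2(0,T';H^1(D))}\le C(u,n)\,\mathcal B.$$

*Proof.* Theorem 3.2 gives (H2). A caloric function that vanishes on $D'\times(0,T')$ vanishes on $D\times(0,T')$, by analyticity in $x$. This gives (H1), and Theorem 2.4 applies. ∎

Unlike the loss used in [15, Section 4], the quantity $\mathcal B$ contains no boundary residual.

## 4. Poisson's equation

### 4.1 The underlying inverse problem

Let $D$ be a bounded Lipschitz domain. We consider $-\Delta u=f$ in $D$, with $u=g$ on a nonempty open set $D'\subset D$.

**Theorem 4.1.** *For every open $E\Subset D$ and every $v\in C^1(\overline D)$ with $Z(v)<\infty$,*
$$\|v\|_{H^1(E)}\le e^{CZ(v)}\big(\|\Delta v\|_{H^{-1}(D)}+\|v\|_{L^2(D')}\big), \tag{4.1}$$
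*where $C=C(D,D',E)$. Moreover, for every $n$ there is a $\kappa_n$ such that all $v\in\mathcal N_n$ satisfy*
$$\|v\|_{H^s(D)}\le\kappa_n\big(\|\Delta v\|_{H^{s-2}(D)}+\|v\|_{L^2(D')}\big),\qquad s=1,2. \tag{4.2}$$

*Proof.* Theorems 3.1 and 3.2, applied to functions independent of $t$ with $T_0=0$, give (4.1) and the case $s=1$. For $s=2$, apply the case $s=1$ to $\partial_iv\in\mathcal N_{3n}$. We have $\|\Delta\partial_iv\|_{H^{-1}}\le\|\Delta v\|_{L^2}$, and $\|\partial_iv\|_{L^2(D')}$ has already been estimated. ∎

### 4.2 Estimates on the generalization error

Harmonic functions are analytic, so (H1) holds. Theorem 2.4 gives the following improvement of (1.1).

**Corollary 4.2.** *Let $s\in\{1,2\}$, and let $u\in H^s(D)$ solve the inverse problem with $f\in L^2(D)$. Every PINN $u^*\in\mathcal N_n$ satisfies $\|u-u^*\|_{H^s(D)}\le C(u,n)\,\mathcal B$.*

### 4.3 The role of the architecture

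The next result shows that Theorem 4.1 does not follow merely from having finitely many parameters.

**Proposition 4.3.** *Let $d=2$ and $D'\Subset D$.*

*(a) For tanh networks with $L$ hidden layers of width six, the best constant in (4.2) is at least $c\exp(c2^L)$.*

*(b) For arctan networks with two hidden layers, of widths nine and two, (4.2) fails for every constant.*

*(c) For networks with two sine neurons followed by two tanh neurons, no estimate of the form (4.1) holds with a uniform constant, provided $\sup_Ex_1>\sup_{D'}x_1$.*

*Proof.* An estimate with a uniform constant passes to limits in $C^2(\overline D)$. The following limits hold locally in $C^2$, with $\sigma=\tanh$ or $\sigma=\arctan$ in the first:
$$\begin{gathered}ab=\lim_{\epsilon\to0}\frac{\sigma(1+\epsilon a+\epsilon b)-\sigma(1+\epsilon a)-\sigma(1+\epsilon b)+\sigma(1)}{\epsilon^2\sigma''(1)},\\ e^a=\lim_{K\to\infty}\frac{e^{2K}}2\Big(1+\tanh\big(\tfrac a2-K\big)\Big),\qquad\frac1a=\lim_{K\to\infty}K\Big(\frac\pi2-\arctan Ka\Big)\quad(a>0).\end{gathered} \tag{4.3}$$

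(a) The map $(a,b)\mapsto((a-b)(a+b),2ab)$ is a limit of layers of width six. Hence the real and imaginary parts of $(x_1+ix_2)^{2^L}$ are limits of the given networks. They are harmonic, and $\sup_{D'}|x|<\sup_D|x|$. One of the two therefore gives the stated bound.

(b) Let $(a,b)=x-x^0$ with $x^0\notin\overline D$, and put $\rho=a^2+b^2$. In the limit, the first layer produces $a^2$, $b^2$ and $ab$. The second then produces the harmonic function
$$\frac{ab}{\rho^2}=\lim_{\epsilon\to0}\frac1\epsilon\Big(\frac1\rho-\frac1{\rho+\epsilon ab}\Big).$$
As $x^0$ approaches a boundary point, its norm in $L^2(D)$ tends to infinity, while its norm in $L^2(D')$ stays bounded.

(c) The first layer produces $\cos kx_2$ and $x_1=\lim_{\epsilon\to0}\epsilon^{-1}\sin\epsilon x_1$. The second then produces Hadamard's example
$$e^{kx_1}\cos kx_2=\lim_{\epsilon\to0}\epsilon^{-1}\big(e^{kx_1+\epsilon\cos kx_2}-e^{kx_1}\big).$$
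Now let $k\to\infty$. ∎

Arctan networks of a given size have bounded oscillation number, again by Khovanskii's theorem. They are therefore uniformly Lipschitz stable in the interior by (4.1), but not up to the boundary.

## 5. The wave equation

The estimate in [15, Section 5] assumes the geometric control condition. Waves can concentrate on a ray without oscillating, so restricting to networks does not remove the need for such a condition.

**Proposition 5.1.** *Suppose that the segment $\{te_1:0\le t\le T\}$ lies in $D\setminus\overline{D'}$. Then there are $n=n(d)$ and $v_k\in\mathcal N_n$ such that*
$$\frac{\|(\partial_{tt}-\Delta)v_k\|_{L^2(D_T)}+\|v_k\|_{L^2(D'\times(0,T))}+\|v_k\|_{L^2(\partial D\times(0,T))}}{\|v_k\|_{L^2(D_T)}}\longrightarrow0.$$

*Proof.* We use the classical progressing wave ansatz. Let $S=1-\tanh^2$, $P(s)=S(k^5s)$ and $\chi(x)=\prod_{j\ge2}S(kx_j)$. Then
$$v_k=\chi P'(x_1-t)-\tfrac t2(\Delta\chi)P(x_1-t)$$
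is a network whose size is independent of $k$, and
$$(\partial_{tt}-\Delta)v_k=\tfrac t2(\Delta^2\chi)P(x_1-t).$$
With $m_k=k^{-(d+4)/2}$, the denominator is at least $ck^5m_k$ for large $k$, and the residual is at most $Ck^4m_k$. The other two terms are exponentially small in $k$. ∎

## 6. The Stokes equation

### 6.1 The underlying inverse problem

On a bounded Lipschitz domain $D$ we consider, with the sign convention of [15],
$$\Delta\mathbf u+\nabla p=\mathbf f,\quad\operatorname{div}\mathbf u=f_d\quad\text{in }D,\qquad\mathbf u=\mathbf g\quad\text{in }D'.$$
The pressure is not observed. The estimate in [15] controls the velocity on interior balls. The accuracy of the pressure was seen there in experiments, without a corresponding bound.

**Theorem 6.1.** *For every $n$ there is a $\kappa_n$ such that all $(\mathbf v,q)$ with components in $\mathcal N_n$ satisfy*
$$\|\mathbf v\|_{H^1(D)}+\|q\|_{L^2(D)/\mathbb R}\le\kappa_n\big(\|\Delta\mathbf v+\nabla q\|_{L^2(D)}+\|\operatorname{div}\mathbf v\|_{L^2(D)}+\|\mathbf v\|_{L^2(D')}\big).$$

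*Proof.* Denote the bracket by $\varepsilon$, and put $\mathbf R=\Delta\mathbf v+\nabla q$. The function $P=q+\operatorname{div}\mathbf v$ belongs to $\mathcal N_{(3d+1)n}$ and satisfies $\Delta P=\operatorname{div}\mathbf R$. Write $P=h+r$, with $h$ harmonic and $\|r\|_{H^1_0(D)}\le C\varepsilon$. Then
$$\nabla h=\mathbf R-\Delta\mathbf v+\nabla\operatorname{div}\mathbf v-\nabla r$$
has norm at most $C\varepsilon$ in $H^{-2}(D')$.

The mean value property, with a smooth radial kernel, gives $|\nabla h|\le C\varepsilon$ on a fixed ball $B\Subset D'$. Hence $\|P-c\|_{L^2(B)}\le C\varepsilon$ for some constant $c$.

Apply (4.2) with $s=1$ and observation set $B$ to $P-c$. This gives $\|q-c\|_{L^2(D)}\le C_n\varepsilon$, and therefore $\|\Delta\mathbf v\|_{H^{-1}(D)}\le C_n\varepsilon$. A second application of (4.2), to each component of $\mathbf v$, completes the proof. ∎

### 6.2 Estimates on the generalization error

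A homogeneous Stokes velocity is biharmonic, hence analytic, so (H1) holds. Theorem 2.4 gives the following.

**Corollary 6.2.** *Let $(\mathbf u,p)\in H^1(D;\mathbb R^d)\times L^2(D)$ solve the inverse problem with $\mathbf f,f_d\in L^2$. Every PINN $(\mathbf u^*,p^*)$ with components in $\mathcal N_n$ satisfies*
$$\|\mathbf u-\mathbf u^*\|_{H^1(D)}+\|p-p^*\|_{L^2(D)/\mathbb R}\le C(\mathbf u,p,n)\,\mathcal B.$$

## 7. Discussion

Fixing the size of a tanh network restores Lipschitz stability to three classical ill-posed problems. In the interior, instability requires many oscillations, which a network of fixed size cannot produce. At the boundary, instability could also arise from a nearby singularity. Arctan networks can produce one, whereas caloric limits of tanh networks extend analytically to all of space-time.

The results have the following limitations.

- The interior constants are explicit in $n$, through (2.2). The global constants come from a compactness argument, and we have no effective upper bound for them.
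- By Proposition 4.3(a), the worst-case constants are very large for deep networks. Our estimates therefore do not explain the size of the errors observed in [15], and they do not imply convergence as $n\to\infty$.
- We have removed the dependence on the trained network from the stability constant. The quadrature constants in $\mathcal B$ are those of [15] and still depend on that network. We do not estimate the training error.
- The proofs use the structure of the heat operator. Variable coefficients and nonlinear equations are not covered.

## References

1. G. S. Alberti, Á. Arroyo, M. Santacesaria. Inverse problems on low-dimensional manifolds. arXiv:2009.00574.
2. G. Alessandrini, L. Rondi, E. Rosset, S. Vessella. The stability for the Cauchy problem for elliptic equations. *Inverse Problems* 25 (2009).
3. E. Burman, L. Oksanen. Finite element approximation of unique continuation of functions with finite dimensional trace. arXiv:2305.06800.
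4. S. Cen, B. Jin, Q. Quan, Z. Zhou. Numerical analysis of unsupervised learning approaches for parameter identification in PDEs. arXiv:2508.15381.
5. T. De Ryck, S. Mishra. Numerical analysis of physics-informed neural networks and related models in physics-informed machine learning. *Acta Numer.* 33 (2024).
6. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
7. L. van den Dries, P. Ehrlich. Fields of surreal numbers and exponentiation. *Fund. Math.* 167 (2001); erratum, 168 (2001).
8. H. Gonshor. *An Introduction to the Theory of Surreal Numbers.* Cambridge University Press, 1986.
9. M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54 (1997).
10. A. G. Khovanskii. *Fewnomials.* American Mathematical Society, 1991.
11. P. Li, S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156 (1986).
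12. A. Logunov. Nodal sets of Laplace eigenfunctions: proof of Nadirashvili's conjecture and of the lower bound in Yau's conjecture. *Ann. of Math.* 187 (2018).
13. A. Logunov, Lakshmi Priya M. E., A. Sartori. Almost sharp lower bound for the nodal volume of harmonic functions. *Comm. Pure Appl. Math.* 77 (2024).
14. D. Marker, C. Steinhorn. Definable types in o-minimal theories. *J. Symbolic Logic* 59 (1994).
15. S. Mishra, R. Molinaro. Estimates on the generalization error of physics informed neural networks (PINNs) for approximating a class of inverse problems for PDEs. arXiv:2007.01138.
16. J. Moser. On a pointwise estimate for parabolic differential equations. *Comm. Pure Appl. Math.* 24 (1971).
17. P. Petersen, M. Raslan, F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.* 21 (2021).
18. M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. *J. Comput. Phys.* 378 (2019).
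19. V. S. Rychkov. On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains. *J. London Math. Soc.* 60 (1999).
20. E. C. Titchmarsh. *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press, 1986.
21. Z. Wang. Sharp lower bounds for the volumes of nodal and positivity sets of harmonic functions. arXiv:2609.11444.
22. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9 (1996).
23. Q. Zhu, L. Wang, Y. Zhang. Deep neural network yields regularization for ill-posed inverse problems. arXiv:2606.00517.
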